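\documentclass[journal,final,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Fairness Under Point-Wise Statistical Parity: Arbitrary Leakage Matrices and Exactly Optimal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider an agent who observes data $X$ and releases a representation $Y$ for a task $T$. The agent maximizes $I(T;Y)$ subject to a rate constraint $I(X;Y)\le r$ and to the fairness constraint $\chi^2(P_{S|y};P_S)\le\epsilon^2$ for every letter $y$, where $S$ is a hidden sensitive attribute. Assuming that $P_{S|X}$ is invertible, Zamani, \"Ozg\"ur and Skoglund approximated this problem by a quadratic program. They gave a lower bound on that program which is tight for binary $S$.

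We remove the invertibility assumption and find the leading-order value of the original problem as $\epsilon$ and $r$ tend to zero at any relative speed. The quadratic program is not the right limit in general. It has to be corrected by a strong data processing constant taken over the perfectly fair posteriors. In the invertible case the correction vanishes, and we obtain explicit error bounds that hold at every rate. We then describe the exact optimizer. For almost every joint distribution and all small $\epsilon$ and $r$, it is unique and has at most three letters, whatever the alphabet sizes. In the invertible case it has two letters at every rate. At low rates these letters are not equiprobable, and we compute the resulting third-order gain.
\end{abstract}

\section{Introduction}
In this paper, an agent holds data $X$ and must summarize it for a task $T$. The data is correlated with a sensitive attribute $S$, and the agent sees neither $S$ nor $T$. For instance, $X$ may be a credit record, $T$ the repayment of a loan, and $S$ the ethnicity of the applicant. The summary $Y$ should be short and informative about $T$, and none of its values should move an observer's belief about $S$ by much.

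When the permitted change of belief is small, it is natural to replace each divergence by a squared Euclidean norm, as in \cite{borade,huang}. We ask when this step gives the correct value, what replaces it when it does not, and what the true optimizer looks like.

\noindent\textbf{Prior works on fairness mechanism design:}
Fair representations go back to \cite{zemel}, and their trade-off with compression is studied in \cite{vari}. Our problem was posed by Zamani, \"Ozg\"ur and Skoglund \cite{source}, who also treat a version with equalized odds in \cite{odds}. They assume that the leakage matrix $P_{S|X}$ is invertible, which rules out data with more values than the attribute. Theorem~1 of \cite{source} approximates the problem by a quadratic program $P_2$. Theorem~2 of \cite{source} bounds $P_2$ from below by a uniform binary design along a singular vector, and proves equality when $|\mathcal S|=2$. General leakage matrices and a bound on the approximation error are left open in Remarks~3 and~5 there.

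\noindent\textbf{Prior works on privacy mechanism design:}
The point-wise $\chi^2$ constraint comes from \cite{chi}. Non-invertible matrices are handled by approximate linear programs in \cite{noninv,multi}, for an $\ell_1$ constraint. Explicit remainder bounds for an invertible matrix and a $\chi^2$ utility appear in \cite{lift}. These works have no rate constraint. A quadratic program with both a rate constraint and an average leakage constraint is analyzed through two Lagrange multipliers in \cite{athan}. Perfect privacy is studied in \cite{borz}, in the local geometry in \cite{razeghi}, and under a rate constraint in \cite{gun,zhong}. For local differential privacy, binary mechanisms are exactly optimal at high privacy \cite{kov}.

\noindent\textbf{Prior works on the information bottleneck:}
Without the fairness constraint, the slope of the utility at $r=0$ is a strong data processing constant. It can exceed the squared maximal correlation, because a rare letter can have a posterior far from the prior \cite{agkn}. We borrow this rare-letter construction, and also the supporting hyperplane method of \cite{ww}. Optimal representations may need $|\mathcal X|+1$ letters even at small rates \cite{benger}. For binary $X$ two letters suffice, which is proved in \cite{tang} by counting the optimizers of a Lagrangian in one variable. Our Lemma~\ref{lem:two} ends with a count of the same kind.

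\noindent\textbf{Contributions:}
Theorem~\ref{th1} gives matching upper and lower bounds on the original problem for an arbitrary leakage matrix, and so addresses both questions left in \cite{source}. For invertible $P_{S|X}$ the limit is $P_2$, which we evaluate for all alphabets. It can exceed the bound of \cite{source} by an arbitrarily large factor. In general the limit contains a further term that no quadratic approximation detects. Theorem~\ref{th2} involves no approximation. It shows that, for almost every distribution and small thresholds, the optimizer is unique and has two or three letters. Corollary~\ref{cor2} gives the first correction to $P_2$ and shows that uniform binary designs are strictly suboptimal at low rates.

\section{System Model and Problem Formulation}
The random variables $S$, $X$ and $T$ have finite alphabets and positive marginals. To avoid trivial cases, neither $S$ nor $T$ is independent of $X$. Logarithms are natural, and $\chi^2(Q;P)=\sum_s(Q(s)-P(s))^2/P(s)$. The problem of \cite{source} is
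\begin{equation}\label{problem}
g(\epsilon,r)\triangleq\sup\big\{I(T;Y):\ (S,T)-X-Y,\ \ I(X;Y)\le r,\ \ \chi^2(P_{S|y};P_S)\le\epsilon^2\ \ \forall y\big\}.
\end{equation}

Let $\cH$ be the space of functions $u:\mathcal X\to\mathbb R$ with $\E u(X)=0$, with inner product $\ip uw=\E[u(X)w(X)]$. Put $\sS u=\E[u(X)|S]\in L^2(P_S)$ and $\sT u=\E[u(X)|T]\in L^2(P_T)$, and let
\[
A=\sT^*\sT,\qquad B=\sS^*\sS,\qquad \cN=\ker\sS .
\]
Both $A$ and $B$ lie between $0$ and the identity $\sI$. We write $u^\perp$ for the projection of $u$ on $\cN^\perp$, and set
\[
\delta\triangleq\epsilon\cdot\max\{\|w\|_\infty:\ w\in\cN^\perp,\ \|\sS w\|\le1\}.
\]
With $\phi(z)=(1+z)\log(1+z)-z$, define for $u\ge-1$
\[
h(u)=\E\,\phi(u(X)),\qquad f(u)=\E\,\phi(\sT u(T)),\qquad F_\lambda=f-\lambda h .
\]

We describe a letter $y$ by $u_y=P_{X|y}/P_X-1\in\cH$. Then $h(u_y)=D(P_{X|y}\|P_X)$, $f(u_y)=D(P_{T|y}\|P_T)$ and $\|\sS u_y\|^2=\chi^2(P_{S|y};P_S)$. The random vector $U=u_Y$ has mean zero. Conversely, any such vector defines a mechanism through $P_{Y|X}(y|x)=P_Y(y)(1+u_y(x))$. Therefore
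\begin{equation}\label{problem2}
g(\epsilon,r)=\max\{\E f(U):\ U\in K_\epsilon,\ \E U=0,\ \E h(U)\le r\},\qquad K_\epsilon\triangleq\{u\in\cH:\ u\ge-1,\ \|\sS u\|\le\epsilon\}.
\end{equation}
By compactness and Carath\'eodory's theorem, the maximum is attained with finitely many letters. We identify a representation with the law of $U$. Thus labels are ignored, and letters with equal posteriors are merged.

Below, $c$, $C$, $\tau$, $\epsilon_0$ and the constants in $O(\cdot)$ are positive, may change from line to line, and depend only on $P_{S,X,T}$ unless stated otherwise. We have $0\le f\le h$ and $c\|u\|^2\le h(u)\le\|u\|^2$. Both functions are analytic on $\{u>-1\}$, and
\begin{equation}\label{taylor}
h(u)=\tfrac12\|u\|^2-\tfrac16\E[u^3]+O(\|u\|^4),\qquad f(u)=\tfrac12\|\sT u\|^2-\tfrac16\E[(\sT u)^3]+O(\|u\|^4).
\end{equation}

Let $\rho^2$ be the largest eigenvalue of $A$, so that $\rho$ is the maximal correlation of $X$ and $T$. Let $A_0$ be the compression of $A$ to $\cN$, and let $\rho_0^2$ be its largest eigenvalue. The key constant is
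\begin{equation}\label{eta}
\eta\triangleq\sup_{n\in K_0\setminus\{0\}}\frac{f(n)}{h(n)}=\sup_{Q\ne P_X:\ P_{S|X}Q=P_S}\frac{D(P_{T|X}Q\|P_T)}{D(Q\|P_X)} .
\end{equation}
If $\cN=\{0\}$ we put $\eta=\rho_0=0$. By \eqref{taylor}, $\rho_0^2\le\eta\le1$. If the supremum is not attained, then a maximizing sequence tends to $0$, so $\eta=\rho_0^2$. Also, $\eta=0$ exactly when $\sT$ vanishes on $\cN$. This is the case in which perfect parity leaves no utility, cf.\ \cite{gun}.

\begin{remark}\label{rem1}
Let $P_{S|X}$ be invertible, so that $\cN=\{0\}$. The variables of \cite{source} are $L_y=[\sqrt{P_S}]\sS u_y/\epsilon$, and its matrices satisfy $\epsilon\|W^{X;Y}L_y\|=\|u_y\|$ and $\epsilon\|W^{T;Y}L_y\|=\|\sT u_y\|$. Its quadratic program is thus
\[
P_2=\max\big\{\tfrac12\E\|\sT U\|^2:\ U\in\cH,\ \E U=0,\ \|\sS U\|\le\epsilon,\ \E\|U\|^2\le2r\big\}.
\]
The range of $\epsilon$ in \cite[Theorem~1]{source} is contained in $\{\delta<1\}$, by the proof of Lemma~1 there.
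\end{remark}

\section{Main Results}
We begin with the value of \eqref{problem} and then turn to its exact optimizer. For $\epsilon\ge0$ and $r>0$, define
\begin{equation}\label{V}
V(\epsilon,r)\triangleq\max\Big\{\tfrac12\|\sT u\|^2+\eta\big(r-\tfrac12\|u\|^2\big):\ u\in\cH,\ \|\sS u\|^2\le\epsilon^2,\ \|u\|^2\le2r\Big\}.
\end{equation}
In words, a part $\frac12\|u\|^2$ of the rate is spent on two letters near the prior. The rest is spent on a rare, perfectly fair letter, which returns $\eta$ nats of utility per nat of rate. Clearly $\eta r\le V\le r$ and $V(0,r)=\eta r$. Replacing $u$ by $\sqrt\theta u$ shows that
\begin{equation}\label{scale}
V(\epsilon,\theta r)\ge\theta V(\epsilon,r),\qquad 0<\theta\le1 .
\end{equation}
The first lemma uses standard tools, namely semidefinite duality and the rank reduction of \cite{pataki}. Compare the Lagrangian analysis in \cite{athan}.

\begin{lemma}\label{lem:dual}
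For $\epsilon,r>0$,
\begin{equation}\label{dual}
V(\epsilon,r)=\min\big\{\lambda r+\tfrac12\mu\epsilon^2:\ \lambda\ge\eta,\ \mu\ge0,\ A\preceq\lambda\sI+\mu B\big\}.
\end{equation}
The value of \eqref{V} does not change if $u$ is random and the objective and both constraints are averaged. In particular, for invertible $P_{S|X}$,
\begin{equation}\label{P2}
P_2=V(\epsilon,r)=\min_{\lambda\ge0}\Big\{\lambda r+\tfrac12\epsilon^2\max_{L\perp\sqrt{P_S},\ \|L\|\le1}\big(\|W^{T;Y}L\|^2-\lambda\|W^{X;Y}L\|^2\big)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
In terms of the second moment $Z$ of $u$, the averaged problem maximizes $\eta r+\frac12\operatorname{tr}((A-\eta\sI)Z)$ over $Z\succeq0$ with $\operatorname{tr}Z\le2r$ and $\operatorname{tr}(BZ)\le\epsilon^2$. This program is compact and strictly feasible, so it has the same value as its dual, which is \eqref{dual}.

Suppose that a feasible $Z$ has rank at least two. The symmetric operators on its range form a space of dimension at least three, so some $\Delta\ne0$ among them has $\operatorname{tr}\Delta=\operatorname{tr}(B\Delta)=0$. Then $Z\pm\theta\Delta$ is feasible for small $\theta$, and $Z$ is not extreme. Hence the maximum is attained at rank at most one, that is, by a deterministic $u$.

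For invertible $P_{S|X}$, this shows $P_2\le V$, and $U=\pm u$ with equal probabilities gives equality. Minimizing over $\mu$ in \eqref{dual} yields \eqref{P2}.
\end{proof}

The next lemma turns an almost fair letter into a perfectly fair one. Put $\omega=\epsilon$ if $P_{T|X}$ has no zero entry, and $\omega=\epsilon\log(1/\epsilon)$ otherwise, with $\omega=0$ at $\epsilon=0$.

\begin{lemma}\label{lem:proj}
For $0<\epsilon\le\epsilon_0$, the linear map $\pi u=(u-u^\perp)/(1+\delta)$ sends $K_\epsilon$ into $K_0$, and on $K_\epsilon$
\[
h(\pi u)\le h(u)+C\epsilon\|u\|,\qquad f(u)\le f(\pi u)+C\big(\epsilon\|u\|+\omega\|u\|^2\big).
\]
\end{lemma}
\begin{proof}
Since $\|u^\perp\|_\infty\le\delta$, we have $\pi u\in K_0$ and $\|\pi u-u\|\le C\epsilon$. Fix a small $\tau$. If $\|u\|\le\tau$, the gradients of $f$ and $h$ are $O(\|u\|)$ between $u$ and $\pi u$, which gives both bounds.

Now let $\|u\|>\tau$. The function $f$ has modulus of continuity $O(z\log(1/z))$, and it is Lipschitz when $P_{T|X}>0$. This gives the second bound. For the first, write $\pi u=\frac1{1+\delta}u+\frac\delta{1+\delta}(-u^\perp/\delta)$. Convexity and $h(-u^\perp/\delta)\le1$ give $h(\pi u)\le h(u)+\delta$.
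\end{proof}

\begin{theorem}\label{th1}
Let $P_{S|X}$ be arbitrary.

(i) If $\eta=0$ and $0<\delta\le1$, then for every $r>0$,
\begin{equation}\label{main1}
\frac{V(\epsilon,r)}{1+0.4\,\delta^2}\le g(\epsilon,r)\le(1+\delta)\Big(1+\frac\delta3\Big)V(\epsilon,r).
\end{equation}
A uniform binary representation achieves the lower bound.

(ii) If $\eta>0$, then for $0\le\epsilon\le\epsilon_0$ and every $r>0$,
\begin{equation}\label{main2}
(1-Cr)\,V(\epsilon,r)\le g(\epsilon,r)\le(1+C\omega)\,V(\epsilon,r).
\end{equation}
A representation with at most three letters achieves the lower bound.

In particular, $g(\epsilon,r)/V(\epsilon,r)\to1$ as $\epsilon,r\downarrow0$ in any manner.
\end{theorem}
\begin{proof}
\emph{Part (i).} The series $\phi(z)=\sum_{j\ge2}\frac{(-z)^j}{j(j-1)}$ gives, for $|z|\le1$,
\begin{equation}\label{phi}
\phi(z)\le\frac{z^2}2(1+|z|),\qquad \frac{z^2}2\le\frac{\phi(z)+\phi(-z)}2\le\frac{z^2}2(1+0.4z^2).
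\end{equation}
Since $\sT$ vanishes on $\cN$, a maximizer $u$ of \eqref{V} can be taken in $\cN^\perp$. Then $\|\sT u\|_\infty\le\|u\|_\infty\le\delta$. By \eqref{phi}, the uniform law on $\pm u/\sqrt{1+0.4\delta^2}$ is feasible and achieves the lower bound.

For the converse, take $u\in K_\epsilon$ and $w=u^\perp$. By \eqref{phi}, $f(u)\le\frac12(1+\delta)\|\sT w\|^2$. We also use the inequalities $\phi(z)\ge za-(\exp(a)-1-a)$ and $\exp(a)-1-a\le a^2/(2-2|a|/3)$, the latter for $|a|<3$. With $z=u(x)$, $a=\theta w(x)$ and $\theta=1/(1+\delta/3)$, they give
\[
h(u)\ge\theta\|w\|^2-\frac{\theta^2\|w\|^2}{2(1-\theta\delta/3)}=\frac\theta2\|w\|^2 .
\]
Hence a feasible $U$ has $\E\|U^\perp\|^2\le2r/\theta$. By Lemma~\ref{lem:dual} and \eqref{scale}, $\E f(U)\le(1+\delta)V(\epsilon,r/\theta)\le(1+\delta)V(\epsilon,r)/\theta$.

\emph{Part (ii), achievability.} We may assume that $r$ is small. Let $u$ maximize \eqref{V}. Suppose first that some $n_*$ attains \eqref{eta}. Put $p=(r-\frac12\|u\|^2)/h(n_*)$ and $m=-pn_*/(1-p)$, and let
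\begin{equation}\label{design}
\Pr(U=n_*)=p,\qquad \Pr(U=m+u)=\Pr(U=m-u)=\tfrac12(1-p).
\end{equation}
Then $\E U=0$, and $U\in K_\epsilon$ because $\sS m=0$. Each of $p$, $\|m\|$ and $\|u\|^2$ is $O(r)$, and the terms that are odd in $u$ cancel in \eqref{taylor}. Thus $\E h(U)=r+O(r^2)$ and $\E f(U)=V+O(r^2)$.

If \eqref{eta} is not attained, then $\eta=\rho_0^2$. The objective $\eta r+\frac12\ip u{(A-\eta\sI)u}$ is then affine along a top eigenvector of $A_0$, and $\sS u$ is constant along it. Moving in this direction, we may assume $\|u\|^2=2r$. The same estimates then hold with $p=0$ and $m=0$.

In both cases we run the construction at rate $r(1-Cr)$, so that it is feasible. The lower bound follows from \eqref{scale} and $V\ge\eta r$.

\emph{Part (ii), converse.} For $\epsilon=0$ the bound follows from \eqref{eta}. Let $\epsilon>0$, and let $(\lambda,\mu)$ be optimal in \eqref{dual}. Since $V\le r$, we have $\eta\le\lambda\le1$. It suffices to prove
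\begin{equation}\label{pointwise}
F_\lambda(u)\le\tfrac12\mu\epsilon^2+C\omega h(u),\qquad u\in K_\epsilon,
\end{equation}
because averaging gives $g\le V+C\omega r$, and $r\le V/\eta$. Fix a small $\tau$. If $\|u\|>\tau$, Lemma~\ref{lem:proj} gives $F_\lambda(u)\le F_\eta(u)\le F_\eta(\pi u)+C\omega\le C\omega$, which implies \eqref{pointwise}.

Let $\|u\|\le\tau$ and $M=A-\lambda\sI$. Split $\cN=\cN_1\oplus\cN_2$ orthogonally, where $\cN_1=\ker(A_0-\eta\sI)$ may be trivial. On $\cN_2$ the operator $A_0-\lambda\sI$ has an inverse that is bounded uniformly in $\lambda\ge\eta$. With $\Pi_2$ the projection on $\cN_2$, put
\[
w=u^\perp-(A_0-\lambda\sI)^{-1}\Pi_2Au^\perp,\qquad n=u-w=n_1+n_2,\quad n_i\in\cN_i .
\]
Then $\sS w=\sS u$, $Mw\perp\cN_2$ and $\|w\|\le C\min\{\epsilon,\|u\|\}$. In particular $\|n\|\le C\|u\|$, so $n\in K_0$ if $\tau$ is small. The function $F_\lambda(z)-\frac12\ip z{Mz}$ has gradient $O(\|u\|^2)$ between $n$ and $u$. Hence
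\begin{equation}\label{split}
F_\lambda(u)=F_\lambda(n)+\ip{n_1}{Mw}+\tfrac12\ip w{Mw}+O(\epsilon\|u\|^2).
\end{equation}
Write $h(n)=\frac12\theta^2\|n\|^2$ with $\theta=1+O(\|u\|)$. By \eqref{eta},
\[
F_\lambda(n)\le(\eta-\lambda)h(n)\le\tfrac12(\eta-\lambda)\theta^2\|n_1\|^2=\tfrac12\ip{\theta n_1}{M\theta n_1}.
\]
Replacing $n_1$ by $\theta n_1$ in the second term of \eqref{split} costs $O(\epsilon\|u\|^2)$. Therefore
\[
F_\lambda(u)\le\tfrac12\ip{\theta n_1+w}{M(\theta n_1+w)}+C\epsilon\|u\|^2\le\tfrac12\mu\|\sS w\|^2+C\epsilon\|u\|^2,
\]
where the last step uses $M\preceq\mu B$. This proves \eqref{pointwise}.
\end{proof}

\begin{remark}
By Remark~\ref{rem1} and \eqref{P2}, inequality \eqref{main1} bounds the error in \cite[Theorem~1]{source} on its whole range, including rates of order $\epsilon^2$ or smaller. For a general leakage matrix, the purely quadratic program corresponds to \eqref{dual} with $\lambda\ge0$ in place of $\lambda\ge\eta$. Example~3 shows that this changes the leading term.
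\end{remark}

When $\eta>0$ and $r$ is not small, the term $\eta r$ has to be replaced by the perfect-parity curve $g(0,r)$ of \cite{gun,zhong}.

\begin{corollary}\label{cor1}
For every $P_{S,X,T}$, uniformly in $0<r\le H(X)$ as $\epsilon\to0$,
\[
g(\epsilon,r)=\big(1+O(\epsilon^{2/3})\big)\big(g(0,r)+V(\epsilon,r)-\eta r\big).
\]
\end{corollary}
\begin{proof}
For $\eta=0$ this follows from \eqref{main1}. Let $\eta>0$, and put $D_1=g(\epsilon,r)-g(0,r)\ge0$ and $D_2=V(\epsilon,r)-\eta r\ge0$. Applying \eqref{main2} at $\epsilon$ and at $0$ gives $|D_1-D_2|\le C(\omega r+r^2)$.

The function $g(0,\cdot)$ is concave, nondecreasing, and satisfies $0<g(0,r)\le r$. So it is $1$-Lipschitz and at least $cr$ on $(0,H(X)]$. Replacing $U$ by $\pi U$ and using Lemma~\ref{lem:proj}, we get $D_1\le C(\epsilon\sqrt r+\omega r)$. The form $\ip u{(A-\eta\sI)u}$ is nonpositive on $\cN$, so it is at most $C\|u^\perp\|\|u\|$. This gives $D_2\le C\epsilon\sqrt r$. Altogether,
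\[
|D_1-D_2|\le Cr\big(\omega+\min\{r,\epsilon/\sqrt r\}\big)\le C\epsilon^{2/3}r . \qedhere
\]
\end{proof}

Next, we study the exact optimizer of \eqref{problem}. Let $v$ be a top eigenvector of $A$, and put
\[
\gamma\triangleq\rho^2\,\E[v^3]-\E[(\sT v)^3].
\]
We call $P_{S,X,T}$ \emph{regular} if the following three conditions hold.
\begin{itemize}
\item[(R1)] If $\lambda,\mu\ge0$ and $A\preceq\lambda\sI+\mu B$, then $\dim\ker(\lambda\sI+\mu B-A)\le1$.
\item[(R2)] $\gamma\ne0$.
\item[(R3)] Either $\cN=\{0\}$, or $\eta>\rho_0^2$ and \eqref{eta} has a unique maximizer $n_*$. In the latter case $n_*>-1$, $\nabla F_\eta(n_*)\ne0$, and $\nabla^2F_\eta(n_*)$ is negative definite on $\cN$.
\end{itemize}

\begin{proposition}\label{prop}
For any alphabets with at least two letters each, Lebesgue-almost every $P_{S,X,T}$ is regular.
\end{proposition}
\begin{proof}
By Fubini's theorem we may fix $P_{S,X}$ and vary $W=P_{T|X}$ over the positive channels. If $\cN\ne\{0\}$, we discard the null set on which $\sT$ vanishes on $\cN$.

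\emph{Condition (R1).} This is the usual non-crossing argument. For fixed $P_T$, the operator $\sT$ ranges over an open set of linear maps from $\cH$ to the centered functions of $T$. Suppose that (R1) fails, and put $\theta=\lambda/(\lambda+\mu)$ and $M_\theta=\theta\sI+(1-\theta)B$. Then $M_\theta\succ0$, because $\lambda=0$ forces $\cN=\{0\}$. Moreover, $\sT M_\theta^{-1/2}$ has a repeated nonzero singular value. Matrices with this property form a semialgebraic set of codimension at least two, since their singular value decomposition loses one singular value and one rotation. Letting $\theta$ vary leaves codimension at least one.

\emph{Conditions (R2) and (R3).} Consider the manifold $\cM=\{(w,\zeta)\in\cH\times\mathbb R:\|w\|=1,\ \zeta w>-1\}$ and its lower-dimensional submanifold $\cM_0=\{w\in\cN\}$. The ratio $\Psi=f(\zeta w)/h(\zeta w)$ extends analytically across $\zeta=0$, and by \eqref{taylor}
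\begin{equation}\label{Psi}
\Psi=\|\sT w\|^2+\tfrac13\zeta\big(\|\sT w\|^2\E[w^3]-\E[(\sT w)^3]\big)+O(\zeta^2).
\end{equation}
We work on the open set where $\sT w\ne0$. Choose letters $t_1,t_2$ such that the numbers $a_i=\sT w(t_i)$ differ, and put $\Lambda=\log\frac{1+\zeta a_1}{1+\zeta a_2}$. Moving mass from $W(t_2|x)$ to $W(t_1|x)$ changes $f(\zeta w)$ at the rate $P_X(x)[(1+\zeta w(x))\Lambda-\zeta(a_1-a_2)]$. So it changes $\Psi$ at the rate $P_X(x)\Xi(x)$, where
\[
\Xi=\beta\,(w-\nu),\qquad\beta=\frac{\zeta\Lambda}{h(\zeta w)},\qquad\nu=\frac{m(\zeta)-1}\zeta,\qquad m(\zeta)=\int_0^1(1+\zeta a_1)^z(1+\zeta a_2)^{1-z}\,dz .
\]
The factor $\beta$ never vanishes, and it equals $2(a_1-a_2)$ at $\zeta=0$. Since $a_1\ne a_2$, the integrand has a negative second derivative in $\zeta$ for $0<z<1$. Thus $m''<0$, and $\nu=\int_0^1m'(z\zeta)dz$ satisfies $\partial_\zeta\nu<0$. The centered part of $\Xi$ is $\beta w$ and its mean is $-\beta\nu$. Hence $\Xi$ smoothly determines $(w,\nu)$, and then $(w,\zeta)$, up to a common sign. We draw two conclusions. First, $\partial_W\Psi$ determines the point $\zeta w$. Second, $\Xi$ is an immersion. By the symmetry of mixed derivatives, the $W$-derivative of the differential $d\Psi$ on $\cM$ is therefore onto, and the same holds on $\cM_0$.

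We now use the parametric transversality theorem \cite[Ch.~2, \S3]{gp}. It states that if $\Theta(W,z)\in\mathbb R^d$ is smooth and $\partial_W\Theta$ is onto, then for almost every $W$ the derivative $\partial_z\Theta$ is onto at each zero of $\Theta(W,\cdot)$. In particular, there is no zero if $z$ has fewer than $d$ coordinates. Applying it in charts to the differentials of $\Psi$ and $\Psi|_{\cM_0}$, we obtain the following for almost every $W$, at points with $\sT w\ne0$:
\begin{itemize}
\item[(a)] neither $\Psi$ nor $\Psi|_{\cM_0}$ has a critical point with $\zeta=0$;
\item[(b)] no critical point of $\Psi$ lies on $\cM_0$;
\item[(c)] all critical points of $\Psi|_{\cM_0}$ are nondegenerate.
\end{itemize}
If $\gamma=0$, then $(v/\|v\|,0)$ is critical by \eqref{Psi}. So (a) gives (R2).

Let $\cN\ne\{0\}$. If $\eta=\rho_0^2$, then $\Psi|_{\cM_0}$ has a maximum with $\zeta=0$, contrary to (a). Hence $\eta>\rho_0^2$, and \eqref{eta} has a maximizer $n$. If $n(x)=-1$ for some $x$, then, since $f$ is Lipschitz, $F_\eta((1-z)n)\ge cz\log(1/z)-Cz>0$ for small $z>0$. This is impossible, so $n>-1$. As $F_\eta=(\Psi-\eta)h$, statements (b) and (c) give the conditions on the gradient and the Hessian.

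Finally, $\eta$ is a convex function of $W$, by the joint convexity of relative entropy. It is therefore differentiable almost everywhere. At a point of differentiability, every maximizer satisfies $\partial_W\Psi=\nabla_W\eta$. This determines $\zeta w$, so the maximizer is unique.
\end{proof}

The following lemma counts the maximizers of a smooth function on a small ball.

\begin{lemma}\label{lem:two}
Let $\Phi_k$ and $\Phi$ be smooth on a fixed neighborhood of the origin of a Euclidean space. Suppose that each derivative of $\Phi_k$ of order at least two converges uniformly to that of $\Phi$. Let $\epsilon_k\downarrow0$, let $Z_k$ be the set of maximizers of $\Phi_k(\epsilon_kz)$ over $|z|\le1$, and suppose that $\operatorname{dist}(0,\operatorname{conv}Z_k)\to0$. Let $\bar\mu$ be the largest eigenvalue of $Q=\nabla^2\Phi(0)$, with unit eigenvector $e$. Assume that $\bar\mu$ is simple if $\bar\mu\ge0$, and that $\partial_e^3\Phi(0)\ne0$ if $\bar\mu=0$.

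Then $\nabla\Phi_k(0)\to0$, every limit point of the sets $Z_k$ maximizes $z\cdot Qz$ on the ball, and $|Z_k|\le2$ for large $k$. If $\bar\mu>0$, then $Z_k$ eventually consists of two unit vectors.
\end{lemma}
\begin{proof}
Write
\[
\Gamma_k(z)=\epsilon_k^{-2}\big(\Phi_k(\epsilon_kz)-\Phi_k(0)\big)=\beta_k\cdot z+\tfrac12z\cdot Q_kz+\epsilon_kR_k(z).
\]
Here $Q_k\to Q$, and $R_k\to\frac16\nabla^3\Phi(0)[z,z,z]$ with all derivatives. Averaging over $Z_k$ gives $\max\Gamma_k\le o(1)|\beta_k|+\frac12\max\{\bar\mu,0\}+o(1)$. Also $\max\Gamma_k\ge|\beta_k|-O(1)$. So $\beta_k$ is bounded, and each limit point $\beta$ satisfies $\beta\cdot z+\frac12z\cdot Qz\le\frac12\max\{\bar\mu,0\}$ on the ball. If $\bar\mu\le0$, taking $z$ small gives $\beta=0$. If $\bar\mu>0$, taking $z=\pm e$ gives $\beta\cdot e=0$. Then $e$ is a maximizer, so the gradient $\beta+\bar\mu e$ is parallel to $e$, and again $\beta=0$. Thus $\Gamma_k\to\frac12z\cdot Qz$ smoothly, which proves the first two claims.

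If $\bar\mu<0$, then $\Gamma_k$ is eventually strictly concave and $|Z_k|=1$. Let $\bar\mu\ge0$. After rotations tending to the identity, $e$ is also the top eigenvector of $Q_k$, with eigenvalue $\mu_k\to\bar\mu$. We straighten the ball into a cylinder by writing
\[
z=t\sigma e+z',\qquad z'\perp e,\qquad\sigma=\sqrt{1-|z'|^2},\qquad|t|\le1 .
\]
In these coordinates the limit of $\Gamma_k$ is $\frac12\bar\mu t^2-\frac12z'\cdot(\bar\mu t^2\sI-Q)z'$. Let $J=[-1,1]$ if $\bar\mu=0$. If $\bar\mu>0$, let $J$ be a small closed neighborhood of $\{\pm1\}$ in $[-1,1]$. For large $k$, all maximizers have $t\in J$ and $|z'|<\frac12$. Since $\bar\mu$ is simple, the limit is strongly concave in $z'$ for $t\in J$, with its maximum at $z'=0$. By the implicit function theorem, for each $t\in J$ the function $\Gamma_k$ has a unique maximizer $z'_k(t)$ in $|z'|\le\frac12$, and $z'_k\to0$ with all derivatives. It remains to count the maximizers of $\psi_k(t)=\Gamma_k(t,z_k'(t))$. Along this curve,
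\begin{equation}\label{psi}
\psi_k'(t)=\sigma\big(\beta_k\cdot e+\mu_k\sigma t+\epsilon_k\,\partial_eR_k(z)\big).
\end{equation}

If $\bar\mu>0$, then $\psi_k'\to\bar\mu t$, so only $t=\pm1$ can be maximizers. Both are, by the assumption on $\operatorname{conv}Z_k$.

Let $\bar\mu=0$, and suppose that there are three maximizers for infinitely many $k$. Then $\psi_k'$ has three zeros, one at the middle maximizer and one in each gap. Divide \eqref{psi} by $|\beta_k\cdot e|+|\mu_k|+\epsilon_k$. We have $\sigma\to1$ and $\partial_eR_k\to\frac12\partial_e^3\Phi(0)t^2$ smoothly in $t$. So along a subsequence the quotient converges in $C^2$ to a nonzero polynomial of some degree $j\le2$. Its $j$th derivative eventually has no zero, which contradicts Rolle's theorem.
\end{proof}

When $P_{S,X,T}$ is regular and $\cN=\{0\}$, we normalize $v$ so that $\|\sS v\|=1$ and $\gamma>0$, and we put
\[
r_0\triangleq\tfrac12\epsilon^2\|v\|^2 .
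\]

\begin{theorem}\label{th2}
Let $P_{S,X,T}$ be regular, and fix $\xi>0$. There is $\epsilon_0>0$, depending on $P_{S,X,T}$ and $\xi$, such that the following holds for $0<\epsilon\le\epsilon_0$.

(i) If $\cN=\{0\}$, then for every $r>0$ problem \eqref{problem} has a unique optimal representation, and it has two letters. They are equiprobable when $r\ge(1+\xi)r_0$.

(ii) If $\cN\ne\{0\}$, then for $0<r\le\epsilon_0$ problem \eqref{problem} has a unique optimal representation, and it has at most three letters. It has exactly three when $\eta<\rho^2$ and $r\ge C\epsilon^2$.
\end{theorem}
\begin{proof}
\emph{Step 1: a supporting hyperplane.} The value of \eqref{problem2} is a concave function of the prescribed mean and rate. It is finite near $(0,r)$, since $0$ is interior to $K_\epsilon$. Let $(\ell,\lambda)\in\cH\times[0,\infty)$ be a supergradient at that point. Testing it on point masses gives
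\[
G(u)\triangleq F_\lambda(u)-\ip\ell u\le b\triangleq g(\epsilon,r)-\lambda r,\qquad u\in K_\epsilon .
\]
An optimal $U$ has $\E G(U)=g-\lambda\E h(U)\ge b$. Hence it takes its values in $\Sigma=\{u\in K_\epsilon:G(u)=b\}$, and $\E h(U)=r$ if $\lambda>0$. From $G(0)=0$ and $g\le r$ we get $0\le b\le g$ and $\lambda\le1$.

If the theorem were false, it would fail along a sequence $(\epsilon_k,r_k)$ with $\epsilon_k\to0$, and with $r_k\to0$ in case (ii). For the last claim of (ii) we could also take $r_k/\epsilon_k^2\to\infty$. It is thus enough to prove the claims along a subsequence of any such sequence. We assume $\lambda\to\bar\lambda$ and mostly omit the index $k$. In both cases $g\to0$, so $b\to0$. Also, an optimal $U$ tends to $0$ in probability.

\emph{Step 2: locating $\Sigma$.} If $-u\in K_\epsilon$, then $G(-u)\le b$ gives $\ip\ell u\le b+\|u\|^2$. Taking $u\in\cN$ of arbitrarily small fixed norm shows that $\ell-\ell^\perp\to0$. Taking $u\in\cN^\perp$ with $\|\sS u\|\le\epsilon$ then shows that $\sup_{u\in K_\epsilon}|\ip\ell u|\to0$. It follows that $F_{\bar\lambda}\le0$ on $K_0$, that is, $\bar\lambda\ge\eta$. Moreover, each limit point of $\Sigma$ is a zero of $F_{\bar\lambda}$ in $K_0$. By (R3) it is $0$ or $n_*$, and $n_*$ is possible only if $\cN\ne\{0\}$ and $\bar\lambda=\eta$.

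\emph{Step 3: at most two points near $0$.} Write $u=n+w$ with $n\in\cN$ and $w\in\cN^\perp$, and give $\cN^\perp$ the Euclidean norm $|w|=\|\sS w\|$. Near $0$, the only constraint defining $K_\epsilon$ is $|w|\le\epsilon$. The function $G(n+w)+\ip\ell w$ converges smoothly to $F_{\bar\lambda}(n+w)$. This limit has zero gradient at $0$, and its Hessian $A-\bar\lambda\sI$ is negative definite on $\cN$ by (R3). By the implicit function theorem, on a fixed neighborhood of $0$ the function $G(\cdot+w)$ has a unique maximizer $n_k(w)$, and $n_k$ converges smoothly to some $\bar n$ with $\bar n(0)=0$. Put
\[
\Phi_k(w)=G(n_k(w)+w),\qquad\Phi(w)=F_{\bar\lambda}(\bar n(w)+w).
\]
We check the hypotheses of Lemma~\ref{lem:two}. The points of $\Sigma$ near $0$ carry probability $1-o(1)$, and they correspond bijectively to $Z_k$. Since $\E U^\perp=0$ and $|U^\perp|\le\epsilon$, we have $\operatorname{dist}(0,\operatorname{conv}Z_k)\to0$. Next,
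\[
\nabla^2\Phi(0)[w,w]=\max_{n\in\cN}\ip{n+w}{(A-\bar\lambda\sI)(n+w)},
\]
with the maximum at $n=D\bar n(0)w$. Hence $A\preceq\bar\lambda\sI+\bar\mu B$, and the map $w\mapsto w+D\bar n(0)w$ embeds the top eigenspace of $\nabla^2\Phi(0)$ in $\ker(\bar\lambda\sI+\bar\mu B-A)$. So $\bar\mu$ is simple when $\bar\mu\ge0$, by (R1). We also see that
\begin{equation}\label{sign}
\bar\mu\le0\ \Longrightarrow\ \bar\lambda\ge\rho^2 .
\end{equation}
If $\bar\mu=0$, then $\bar\lambda=\rho^2$, and $e+D\bar n(0)e$ is a top eigenvector of $A$, which we may take to be $v$. Since $\bar n(te)+te=tv+O(t^2)$ and $(A-\rho^2\sI)v=0$, expansion \eqref{taylor} gives $\Phi(te)=\gamma t^3/6+O(t^4)$. By (R2), the last hypothesis holds as well.

Lemma~\ref{lem:two} now shows that $\Sigma$ has at most two points near $0$. It also gives $\nabla\Phi_k(0)\to0$. The differential of $\Phi_k$ at $0$ is the restriction of $\nabla F_\lambda(n_k(0))-\ell$ to $\cN^\perp$, and $n_k(0)\to0$. Therefore $\ell\to0$.

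\emph{Step 4: at most one point near $n_*$.} Let $\cN\ne\{0\}$ and $\bar\lambda=\eta$. Then $G\to F_\eta$ smoothly near $n_*$. By (R3) we can maximize over $n$ near $n_*$ as in Step~3. This produces functions $\Phi_k^*$ that converge smoothly to some $\Phi^*$ with $\nabla\Phi^*(0)\ne0$. A maximizer of $\Phi_k^*$ on $|w|\le\epsilon$ is then a fixed point of $w\mapsto\epsilon\nabla\Phi_k^*(w)/|\nabla\Phi_k^*(w)|$. This map has Lipschitz constant $O(\epsilon)$, so the maximizer is unique.

\emph{Step 5: conclusion.} In case (i), $|\Sigma|\le2$, so $\E U=0$ determines the law of $U$. There are two letters because $g>0$. Suppose that $r\ge(1+\xi)r_0$. If $\bar\mu\le0$, then $\E h(U)=r$ by \eqref{sign}. The limit points of $\Sigma/\epsilon$ lie on the segment $[-v,v]$, so $r\le(1+o(1))r_0$, a contradiction. Thus $\bar\mu>0$, and both letters have $\|\sS u\|=\epsilon$. Since the mean is zero, they are equiprobable.

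In case (ii), $|\Sigma|\le3$, and $\E h(U)=r$ because $\bar\lambda\ge\eta>0$. The points $(u,h(u))$ with $u\in\Sigma$ are affinely independent, as $h$ is strictly convex. So the mean and the rate determine the law of $U$. Finally, let $r/\epsilon^2\to\infty$ and $\eta<\rho^2$. The points of $\Sigma$ near $0$ are within $O(\epsilon)$ of each other, so a mean-zero law on them has rate $O(\epsilon^2)$, which is less than $r$. Hence the point near $n_*$ is used, and $\bar\lambda=\eta<\rho^2$. By \eqref{sign}, $\bar\mu>0$. Both points near $0$ then have $\|\sS u\|=\epsilon$, and $\E\sS U=0$ gives each of them probability $\frac12+o(1)$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop}, case (i) applies to almost every distribution with $|\mathcal X|\le|\mathcal S|$, and case (ii) to almost every distribution with $|\mathcal X|>|\mathcal S|$. In the latter case three letters are needed on a set of positive measure. Indeed, $\eta=0<\rho^2$ when $T$ is a noisy function of $S$, and both constants are continuous in the positive channel $P_{T|X}$.
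\end{remark}

\begin{remark}
Regularity cannot be dropped. Let $S=T=X$ be uniform on $d$ letters, and let $r\ge\log d$. By symmetry and convexity, $g$ is the maximum of $h$ on the sphere $\|u\|=\epsilon$. At a maximizer, $\log(1+u)$ is an affine function of $u$, so $u$ takes two values. If $j$ coordinates take the lower value, then $-\E[u^3]=\epsilon^3(d-2j)/\sqrt{j(d-j)}$. For small $\epsilon$, \eqref{taylor} forces $j=1$. The maximizers are thus the vertices of a simplex centered at $0$, and an optimal representation needs all $d$ of them.
\end{remark}

\begin{corollary}\label{cor2}
Let $P_{S,X,T}$ be regular with $\cN=\{0\}$, fix $\xi>0$, and let $\epsilon$ be small. If $r\ge(1+\xi)r_0$, the upper bound in \eqref{main1} improves to $(1+0.4\delta^2)V$. If $r=sr_0$ with $0<s\le1$, then $V=\rho^2r$ and, uniformly in $s$,
\begin{equation}\label{third}
g(\epsilon,r)=\rho^2r+\frac\gamma6\,\epsilon^3s(1-s)+O(\epsilon^2r).
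\end{equation}
For fixed $s<1$, every uniform binary design therefore loses a fraction of order at least $\epsilon$, and the order of the upper bound in \eqref{main1} is sharp.
\end{corollary}
\begin{proof}
By \eqref{phi}, a feasible uniform law on $\pm u$ has $\|u\|^2\le2r$ and utility at most $(1+0.4\delta^2)V$. With Theorem~\ref{th2} this proves the first claim, and with \eqref{third} it proves the last. For $r=sr_0$, the choice $u=\sqrt s\,\epsilon v$ in \eqref{V} gives $V=\rho^2r$.

For the lower bound in \eqref{third}, let $U=\epsilon Zv$, where $Z=1$ with probability $s'/(1+s')$ and $Z=-s'$ otherwise, with $0\le s'\le1$. Then $\E Z=0$, $\E Z^2=s'$ and $\E Z^3=s'(1-s')$. The rate is $s'r_0(1+O(\epsilon))$, and by \eqref{phi} it is at least $r_0$ at $s'=1$. So some $s'=s(1+O(\epsilon))$ gives rate exactly $r$. The utility is then $\rho^2r+\E F_{\rho^2}(U)$, and \eqref{taylor} yields the bound.

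For the upper bound, write a feasible $U$ as $\epsilon Zv+R$ with $\sS R\perp\sS v$. Then $|Z|\le1$ and $\E Z=0$. Put $s'=\E Z^2$, $D=\E\|R\|^2$ and $r'=\E h(U)\le r$. Expanding $\E[(1-Z)(Z+s')^2]\ge0$ gives $\E Z^3\le s'(1-s')$. The eigenvalue $\rho^2$ is simple and $\|U\|\le\delta$, so \eqref{taylor} gives
\[
F_{\rho^2}(U)\le-2c\|R\|^2+\tfrac\gamma6\epsilon^3Z^3+C\big(\|R\|\|U\|^2+\|U\|^4\big)\le-c\|R\|^2+\tfrac\gamma6\epsilon^3Z^3+C\epsilon^2\|U\|^2 .
\]
Also $h(U)=r_0Z^2+O(\|R\|\|U\|+\epsilon\|U\|^2)$, and therefore $r_0|s'-s|\le r-r'+C(\sqrt{rD}+\epsilon r)$. Combining these estimates,
\[
\E f(U)\le\rho^2r+\tfrac\gamma6\epsilon^3s(1-s)-(\rho^2-C\epsilon)(r-r')+\big(C\epsilon\sqrt{rD}-cD\big)+C\epsilon^2r .
\]
The third term is nonpositive for small $\epsilon$, and the fourth is at most $C\epsilon^2r$.
\end{proof}

\section{Numerical Examples}
We compare the results above with those of \cite{source} in three examples.

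\noindent\textbf{Example 1:} Let $X=(X_1,X_2)$ be uniform on $\{\pm1\}^2$, and let $0<\alpha<1$. Let $T=(T_1,X_2)$ and $S=(S_1,X_2)$, where $T_1$ and $S_1$ come from $X_1$ through binary symmetric channels with correlations $\alpha$ and $\alpha^2$. The top singular value of $W^{T;Y}$ is $1/\alpha$, and $\|W^{X;Y}L\|=\alpha^{-2}$ for every corresponding unit vector $L$. For $r\le\epsilon^2/2$, the bound of \cite[Theorem~2]{source} is therefore $\alpha^2r$. In contrast, $u=\sqrt{2r}\,x_2$ gives $P_2=V=r$. The ratio is unbounded as $\alpha\to0$.

\noindent\textbf{Example 2:} Take the binary example of \cite{source}. It has $P_X=(\frac14,\frac34)$, and the first rows of $P_{T|X}$ and $P_{S|X}$ are $(0.25,0.4)$ and $(0.275,0.32)$. We find $\rho^2\approx0.01826$, $r_0\approx281.05\,\epsilon^2$ and $\gamma\approx299.7$. For $r\le r_0$, \eqref{third} reads
\[
g(\epsilon,r)=P_2\big(1+c_*\,\epsilon\,(1-r/r_0)+O(\epsilon^2)\big),\qquad c_*=\frac{\gamma}{3\rho^2\|v\|^2}\approx9.74 .
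\]
Thus a biased bit improves on the design of \cite{source} even when that design solves $P_2$ exactly.

\noindent\textbf{Example 3:} Let $X$ be uniform on $\{1,2,3\}$, and let $T$ be the indicator of $X=3$. Let $S$ be binary with $\Pr(S=1|X=x)=\frac12,0,1$ for $x=1,2,3$. The perfectly fair posteriors are $(1-2q,q,q)$ with $0\le q\le\frac12$. As functions of $q$, both $f$ and $h$ vanish together with their derivatives at $q=\frac13$, and $f''/h''=\frac{1-2q}{2(1-q)}$ is decreasing. By the monotone form of l'H\^opital's rule, $f/h$ is decreasing. Hence
\[
\eta=\frac{\log(3/2)}{\log3}\approx0.369,\qquad\text{while}\qquad\rho_0^2=\frac14 .
\]
For $u=(-2a,a-d,a+d)$ we have $\|\sS u\|=\frac23|d|$, $\frac12\|u\|^2=a^2+\frac13d^2$ and $\frac12\|\sT u\|^2=\frac14(a+d)^2$. Put $R=r/\epsilon^2$ and $R_1=\frac34+\frac9{4(4\eta-1)^2}\approx10.67$. Solving \eqref{V} gives
\[
\frac{V(\epsilon,r)}{\epsilon^2}=\begin{cases}R,&R\le1,\\[2pt]\frac14\Big(\sqrt{R-\frac34}+\frac32\Big)^2,&1\le R\le R_1,\\[4pt]\eta R+\frac{3\eta(1-\eta)}{4\eta-1},&R\ge R_1.\end{cases}
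\]
In the last range, design \eqref{design} occasionally reveals that $X=1$, which says nothing about $S$. The quadratic program stays on the middle branch for all $R\ge1$. As $R$ grows, it captures only about $68\%$ of the limiting optimal utility.
\begin{center}
\begin{tabular}{l|ccccc}
$R$&1&4&10&100&1000\\\hline
quadratic program, divided by $\epsilon^2$&1&2.73&5.16&32.85&274.1\\
$\lim_{\epsilon\to0}g(\epsilon,R\epsilon^2)/\epsilon^2$&1&2.73&5.16&38.37&370.5
\end{tabular}
\end{center}

This example also shows that the logarithm in $\omega$ is necessary. The posterior $(1-\epsilon,\epsilon,0)$ meets the fairness constraint. It has $f=\log(3/2)$ and $h=\log3-H_b(\epsilon)$, where $H_b$ is the binary entropy. Using it as a rare letter, together with one complementary letter, gives $g\ge(1-O(r))\,r\log(3/2)/(\log3-H_b(\epsilon))$. At $r=\epsilon$ we have $V=\eta r(1+O(\epsilon))$, and so $g/V\ge1+c\,\epsilon\log(1/\epsilon)$ for small $\epsilon$.

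\section{Conclusion}
For every leakage matrix, the trade-off between utility, rate and point-wise parity is given at small thresholds by the two-variable program \eqref{dual}. It differs from the Euclidean approximation only through the constraint $\lambda\ge\eta$, which accounts for rare, perfectly fair letters. For almost every distribution, the exact optimizer in this regime is unique and has two or three letters. The results have three limitations. The threshold $\epsilon_0$ in Theorem~\ref{th2} comes from a compactness argument and is not explicit. When $\eta>0$, computing it is a non-convex problem, although only over a single posterior. In that case, at rates that are not small, Corollary~\ref{cor1} reduces the problem to the perfect-parity curve without evaluating that curve.

\end{document}
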